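# Online Boosting with a Growing Ensemble: The Price of Not Fixing the Number of Weak Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

An online booster fixes its number of weak learners before the first example arrives, whereas a batch booster adds learners until it has enough. We ask what it costs an online booster to add learners as it goes. An ensemble of the right size pays for the weak learner's warm-up once. We show that a growing ensemble must pay for it again every time it is outgrown. Suppose the weak learner has advantage $\gamma$ once it has received total weight $m$, so that $k\approx\gamma^{-2}\ln(T/m)$ copies are appropriate for $T$ examples. Then staying within a factor $\kappa$ of the appropriate size costs $\Theta(m\log k/\log\kappa)$ mistakes. Ensembles of polynomial size cost $\Theta(m\log^*T)$, and no one-pass booster has a finite mistake bound on infinite streams. For regular superlogarithmic growth rates, discarding the whole ensemble and starting again is essentially optimal even in the leading constant.

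## 1. Introduction

Boosting turns a learner that barely beats random guessing into an accurate one. In the batch setting, nobody needs to say in advance how many weak hypotheses this will take. The booster produces them one after another and stops when it is satisfied.

Online boosting (Oza & Russell, 2001) trains all its weak learners side by side, in one pass over the data. Chen, Lin and Lu (2012) gave it a theoretical basis by assuming that a weak learner has an advantage once the total weight of its examples reaches a threshold. They also identified a difficulty with no batch counterpart: the number $N$ of weak learners must be chosen at the outset. Their remedy is to take a safe upper bound for $N$ and learn which learners to ignore.

Later theory keeps $N$ fixed. Beygelzimer, Kale and Luo (2015) allow the weak learner an excess loss $S$. Their Online BBM makes $e^{-\Omega(\gamma^2N)}T+\tilde O(\sqrt N(S+1/\gamma))$ mistakes. They prove that error rate $\epsilon$ requires $\Omega(\gamma^{-2}\ln(1/\epsilon))$ learners, and that $\Omega(S/\gamma)$ mistakes are unavoidable. Brukhim et al. (2020) treat the agnostic case. Noarov and Roth (2026) use a single learner, but need a stronger oracle whose guarantee holds on every realized sequence. Growing pools have been studied for expert advice (Shalizi et al., 2011), where the goal is to track the best expert rather than to boost.

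We ask whether $N$ has to be fixed at all: *what does a booster lose by starting small and adding weak learners when it needs them?* Restarting Online BBM with ever larger ensembles gives a mistake bound that grows roughly like $\sqrt{\log T}$, while the known lower bound does not grow with $T$. One might hope that growth is free, because the old learners can keep predicting while the new ones train.

We show that it is not. New learners cannot train on rare examples that went by before they existed. When such examples return, the old learners are too few for their dissent to be told apart from noise. For fixed $m$ and $\gamma$, the optimal number of mistakes behaves as follows, where $\mu\approx(1-\gamma)m/2$.

| Copies alive in round $t$ | Mistakes in $T$ rounds |
|---|---|
| $\kappa\gamma^{-2}\ln t$, for large constant $\kappa$ | $\Theta(m\log\log T/\log\kappa)$ |
| order $(\ln t)^2$ | about $\mu\log_2\ln\ln T$ |
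| polynomial in $t$ | about $\mu\log^*T$ |
| any finite number | unbounded |

When $T$ is known, about $\mu$ mistakes suffice. Under the excess-loss assumption, $\mu$ is exactly $S/(2\gamma)$ whenever this is an integer. The effect is not confined to very long streams. If $\gamma$ is unknown, it can force a constant error rate for many multiples of the warm-up. It also occurs for linear gradient descent with randomized predictions.

## 2. Fixed versus Growing Ensembles

An *instance* consists of an infinite stream $(x_1,y_1),(x_2,y_2),\dots$ with $y_t\in\{-1,1\}$, fixed in advance, and a possibly randomized online weak learner WL. Copies of WL use independent coins. In round $t$, the booster:

1. sees $x_t$, and may discard copies and start fresh ones, which leaves a finite number $N_t$ alive;
2. receives an output $h_t^{(i)}(x_t)\in[-1,1]$ from each live copy and predicts a label, possibly at random;
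3. sees $y_t$ and passes $(x_t,y_t)$ to each live copy with a weight in $[0,1]$.

Weight zero leaves a copy unchanged, so a copy started late behaves like one whose earlier weights were zero. As in Chen et al. (2012), only the current example is passed on. The booster's own memory and computation are unrestricted. We write $M_T$ for its number of mistakes in the first $T$ rounds, and $|w|=\sum_tw_t$.

We use the assumption of Chen et al., imposed on the stream at hand and read in expectation for randomized learners. Our $\gamma$ is their $2\gamma$, and $m$ is their weight threshold. We take $0<\gamma<1$ and $m\ge1/\gamma^2$.

**Assumption 1.** *For every $T$ and every fixed $w\in[0,1]^T$ with $|w|\ge m$, a copy trained with weights $w$ satisfies*
$$\mathbb E\sum_{t=1}^Tw_ty_th_t(x_t)\ge\gamma|w|.$$

We also consider the expected-value form of the assumption of Beygelzimer et al. (2015).

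**Assumption 2.** *For every $T$ and every fixed $w\in[0,1]^T$, the same expectation is at least $\gamma|w|-S$.*

Define
$$L_t=\ln(e+t/m),\qquad k_t=L_t/\gamma^2,$$
with $m=1$ in these formulas under Assumption 2. We regard $k_t$ as the appropriate size after $t$ examples. A smooth batch booster gets down to $m$ training mistakes in $O(k_t)$ rounds (Barak et al., 2009), and this order is necessary for small error rates $m/t$ (Freund, 1995; Beygelzimer et al., 2015). These facts motivate the definition and are not used in our proofs.

## 3. Online Weak Learners That Must Relearn

We first build the instances behind our lower bounds. Divide time into phases. Phase $j\ge0$ occupies rounds $t_j+1,\dots,t_{j+1}$, where $t_0=0$, and consists of $q$ blocks of length $\ell_j$. In each block, independently, one uniformly random round is *marked*. Marked rounds have label $-1$ and all others have label $+1$. During phase $j$, a copy is *old* if it was alive in round $t_j$, and *new* otherwise. We set $N_0=0$.

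**Instance A.** Let $x_t=t$ and fix $\rho\in(0,1)$. At start-up, a copy draws independent signs $\xi_t,\xi'_t$ of mean $\rho$ for all $t$. It is *naive* while the total weight it has received on marked rounds is at most $q-1$. A naive copy outputs $\xi_t$, and any other copy outputs $y_t\xi'_t$.

Learners that return a noisy version of the label are the usual device in black-box lower bounds (Freund, 1995; Beygelzimer et al., 2015). Here the learner has to earn its knowledge of the rare examples.

**Instance B.** Let $e_0,\dots,e_q$ be orthonormal. Unmarked rounds have $x_t=e_0/3$. The marked round in the $b$-th block of any phase has $x_t=(e_0+e_b)/3$, so the same $q$ rare patterns recur in every phase. A copy starts from $v=0$ and outputs a fresh random sign of mean $\langle v,x_t\rangle$. It then adds $(2/\sqrt m)w_ty_tx_t$ to $v$ and projects onto the unit ball.

This is the gradient descent learner of Chen et al. (2012), with randomized predictions. For this instance we put $\rho=1/2$, which bounds the absolute value of every mean. We also require that the booster see $x_t$ only through the outputs of its weak learners, as OSBoost and Online BBM do.

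**Lemma 1.** *For every placement of the marks:*

*(a) Instance A satisfies Assumption 1 if $\rho(1-2q/m)\ge\gamma$. It satisfies Assumption 2 if $\rho=\gamma$ and $q\le S/(2\gamma)$.*

*(b) Instance B satisfies Assumption 1 if $1\le q\le1/(125\gamma^2)$.*

*Proof.* (a) The mean of $y_th_t(x_t)$ is $-\rho$ in marked rounds in which the copy is naive, and $\rho$ in all other rounds. Rounds of the first kind carry total weight at most $q$. Hence the expected weighted sum is at least $\rho(|w|-2q)$, which gives both claims.

(b) The unit vector in the direction $e_0-2\sum_{b\ge1}e_b$ has margin $1/(3\sqrt{1+4q})\ge3\gamma/2$ on every example. Projected gradient ascent with step $s$ and gradients $d_t$ has regret at most
$$\frac{D^2}{2s}+\frac s2\sum_t\|d_t\|^2\tag{1}$$
against any feasible point within distance $D$ of its starting point (Zinkevich, 2003). Since $\|x_t\|\le1/2$, this is at most $(m+|w|)/(4\sqrt m)$. For $|w|\ge m\ge1/\gamma^2$, that is at most $\gamma|w|/2$. ∎

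The next lemma says that in a long block, no number of new copies can save the booster from a mistake. Let $\chi=1+4\rho^2/(1-\rho^2)$.

**Lemma 2.** *In either instance, fix a block of phase $j$ and condition on everything that precedes it. If $N_{t_j}\le n$, then the booster gets through the block without a mistake with probability at most $\sqrt{\chi^n/\ell_j}$.*

*Proof.* Number the rounds of the block $1,\dots,\ell_j$. Let $P_s$ be the law of the run when round $s$ is marked, and $P_0$ its law if no round of the block were marked. Let $\sigma$ be the first round of the block in which the booster predicts $-1$, if there is one. Avoiding all mistakes under $P_s$ requires $\sigma=s$. This event is determined by the history before round $s$, the outputs in round $s$, and the booster's coins.

The history before round $s$ has the same law under $P_s$ and $P_0$. Given this history, the outputs in round $s$ are independent signs. The output of a new copy has the same mean under both laws:

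- in Instance A, it has seen at most $q-1$ marks and is therefore naive;
- in Instance B, it has never seen the pattern of the current block $b$, so $\langle v,e_b\rangle=0$.

Thus the likelihood ratio $\Lambda_s$ of $P_s$ to $P_0$, up to the prediction in round $s$, has one factor for each old copy. If that copy's output has mean $a$ under $P_s$ and $a'$ under $P_0$, the factor has conditional second moment
$$1+\frac{(a-a')^2}{1-a'^2}\le\chi$$
under $P_0$. So $\mathbb E_0\Lambda_s^2\le\chi^n$. Two applications of Cauchy–Schwarz give
$$\frac1{\ell_j}\sum_sP_s(\sigma=s)\le\frac1{\ell_j}\sum_s\sqrt{\chi^nP_0(\sigma=s)}\le\sqrt{\chi^n/\ell_j},$$
where the last step uses that the events $\{\sigma=s\}$ are disjoint. ∎

## 4. Our Online Boosting Algorithm

To match these instances, we need a fixed ensemble that pays for the warm-up only once, however large $N$ is. Algorithm 1 assembles one from known ingredients.

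Following Brukhim et al. (2020), each example runs its own online algorithm along the sequence of weak learners to choose its weights. For that algorithm we use Prod with a lopsided prior (Even-Dar et al., 2008; Sani et al., 2014). Voting weights are learned by gradient steps, as in Chen et al. (2012) and Beygelzimer et al. (2015). We write $\Pi_I$ for projection onto an interval $I$.

**Algorithm 1** Online boosting with a fixed ensemble

> **Input:** $N$, $m$, a parameter $\eta\in(0,1/4]$, and a lower bound $\gamma_0\in[m^{-1/2},\gamma]$ on the advantage
>
> **Initialize:** $N$ fresh copies, $\theta=1-2\eta$, and $\alpha^{(i)}=0$ for all $i$
>
> **In each round $t$**, counted from the start of the stream:
>
> 1. Set $\lambda_t=2L_t/(\eta N)$ and $A_t=\Pi_{[0,2/\gamma_0]}\big(\eta\sqrt{N/(2L_t)}-1\big)$.
> 2. Set $\alpha_t^{(i)}=\Pi_{[0,A_t]}(\alpha^{(i)})$ and $F_t=\frac1N\sum_i\alpha_t^{(i)}h_t^{(i)}(x_t)$.
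> 3. Predict $+1$ with probability $\Pi_{[0,1]}\big((\theta+F_t)/(2\theta)\big)$, and receive $y_t$.
> 4. Set $V_t^{(0)}=e^{-2L_t}$. For $i=1,\dots,N$:
>    - pass the example to copy $i$ with weight $w_t^{(i)}=V_t^{(i-1)}/(1+V_t^{(i-1)})$;
>    - set $u_t^{(i)}=1-\alpha_t^{(i)}y_th_t^{(i)}(x_t)$ and $V_t^{(i)}=V_t^{(i-1)}(1+\lambda_tu_t^{(i)})$;
>    - set $\alpha^{(i)}=\alpha_t^{(i)}+\frac2{\gamma_0\sqrt m}\,w_t^{(i)}y_th_t^{(i)}(x_t)$.

If $A_t>0$, then $\lambda_t(1+A_t)^2\le\eta$, and so $|\lambda_tu_t^{(i)}|\le1/4$. If $A_t=0$, then $u_t^{(i)}=1$. In both cases $V_t^{(i)}>0$, so the weights are valid.

Let $p_t=\Pi_{[0,1]}((\theta-y_tF_t)/(2\theta))$. This is the conditional probability of a mistake in round $t$, and the booster can compute it once it sees $y_t$.

**Lemma 3.** *If $A_t>0$, then*
$$2\theta p_t\le\frac\eta2e^{-2L_t}+\frac1N\sum_{i=1}^Nw_t^{(i)}u_t^{(i)}.$$

*Proof.* We drop the subscript $t$. Since $1+V^{(i)}=(1+V^{(i-1)})(1+\lambda w^{(i)}u^{(i)})$, we have
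$$\ln(1+V^{(N)})\le e^{-2L}+\lambda\sum_iw^{(i)}u^{(i)}.$$
On the other hand, $\ln(1+x)\ge x-x^2$ for $|x|\le1/4$, and $2L=\eta\lambda N$. Therefore
$$\ln V^{(N)}\ge-2L+\lambda N(1-yF)-\lambda^2N(1+A)^2\ge\lambda N(\theta-yF).$$
It follows that $\ln(1+V^{(N)})\ge\lambda N\max\{0,\theta-yF\}\ge2\theta p\,\lambda N$. Now divide by $\lambda N\ge2/\eta$. ∎

**Lemma 4.** *Suppose Assumption 1 holds and Algorithm 1 runs from round $T_0$ to round $T$ with $N\ge18k_T/\eta^2$. Then*
$$\mathbb E\sum_{t=T_0}^Tp_t\le\frac1{1-2\eta}\left(\frac{(1-\gamma)m}2+\frac{\sqrt m}{\gamma_0}+\frac{\eta m}{10}\right).\tag{2}$$
*Under Assumption 2, take $\gamma_0=\gamma$ and fix $\alpha_t^{(i)}=\min\{1/\gamma,A_t\}$. The bound is then $(S/(2\gamma)+\eta/10)/(1-2\eta)$.*

*Proof.* The condition on $N$ gives $A_t\ge2/\gamma$ for all $t\le T$. Fix $i$ and condition on the coins of copies $1,\dots,i-1$. This fixes the weights $w=w^{(i)}$ and leaves the law of the coins of copy $i$ unchanged. Let $Z=\sum_tw_ty_th_t^{(i)}(x_t)$.

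Every $a\in[0,2/\gamma]$ lies in all the intervals $[0,A_t]$, so the projections never increase the distance to $a$. Hence (1) applies to the voting weight with $D=2/\gamma_0$, and
$$\mathbb E\sum_tw_tu_t^{(i)}\le|w|-a\,\mathbb EZ+\frac{m+|w|}{\gamma_0\sqrt m}.\tag{3}$$

If $|w|\ge m$, take $a=2/\gamma$. Then $a\,\mathbb EZ\ge2|w|$. As $\gamma_0\sqrt m\ge1$, the right side of (3) is at most $\sqrt m/\gamma_0$.

If $|w|<m$, take $a=1$. Extend $w$ beyond round $T$ until its total is exactly $m$. By Assumption 1, the extended weights satisfy $\mathbb E\sum_tw_t(1-y_th_t^{(i)}(x_t))\le(1-\gamma)m$. All terms are nonnegative, so the original weights satisfy $|w|-\mathbb EZ\le(1-\gamma)m$. The right side of (3) is thus at most $(1-\gamma)m+2\sqrt m/\gamma_0$.

This last bound covers both cases. Summing Lemma 3 over $t$ and using $\sum_{t\ge1}e^{-2L_t}\le m/e$ proves (2).

Under Assumption 2, we have $\mathbb E\sum_tw_tu_t^{(i)}=|w|-\mathbb EZ/\gamma\le S/\gamma$, and we finish in the same way. ∎

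The bound (2) does not depend on $N$. Having too many weak learners therefore costs computation but does not weaken the guarantee.

## 5. The Price of Growth

### 5.1. Ensembles of Nearly the Appropriate Size

Consider a booster that knows $m$ but neither $\gamma$ nor $T$. Call it *$\kappa$-frugal* if
$$\Pr[N_t>\kappa k_t]\le1/4$$
for every $\gamma\in[m^{-1/2},1)$, every instance satisfying Assumption 1 with that $\gamma$, and every $t$. Let $\kappa\ge600$ and $m\ge16$.

For the upper bound we use a version of the doubling trick (Cesa-Bianchi & Lugosi, 2006). Put $r=\lfloor\kappa/288\rfloor\ge2$. Epoch $j=0,1,\dots$ runs Algorithm 1 afresh with $N=288r^j$, $\eta=1/4$ and $\gamma_0=m^{-1/2}$. The epoch ends as soon as its sum of $p_t$ exceeds $16m$.

Fix $T$, and let $j^*$ be the least $j$ with $r^j\ge k_T$. Take an epoch $j\ge j^*$, condition on its starting round, and imagine that it runs to round $T$ without being stopped. By (2), its expected sum of $p_t$ is at most $4m$. By Markov's inequality, it ends by round $T$ with probability at most $1/4$.

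Since $288r^{j^*}\le\kappa k_T$, the booster is $\kappa$-frugal. Moreover, the expected number of epochs begun by round $T$ is at most $j^*+4/3$. Hence
$$\mathbb EM_T\le(16m+1)(j^*+4/3)=O\big(m(1+\log k_T/\log\kappa)\big).$$

For the lower bound, let $\gamma\in[m^{-1/2},1/4]$. Use Instance A with
$$q=\lfloor m/4\rfloor,\qquad\rho=2\gamma,\qquad\ell_j=\lceil16\exp(22\kappa L_{t_j})\rceil.$$
Assumption 1 holds by Lemma 1, and $\ln\chi\le22\gamma^2$. A frugal booster has $N_{t_j}\le\kappa k_{t_j}$ with probability at least $3/4$. In that case, Lemma 2 says that a given block of phase $j$ is free of mistakes with probability at most $1/4$. So every block contains a mistake with probability at least $1/2$.

It remains to count phases. We have
$$\exp(L_{t_{j+1}})=\exp(L_{t_j})+q\ell_j/m\le\exp(23\kappa L_{t_j}).$$
As $L_0=1$, this gives $L_{t_j}\le(23\kappa)^j$. At least $\lfloor\ln L_T/\ln(23\kappa)\rfloor$ phases are therefore complete by round $T$. Fixing a placement of the marks that is at least as bad as the average, we obtain the following.

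**Theorem 1.** *Let $m\ge16$ and $\kappa\ge600$.*

*(a) Some $\kappa$-frugal booster has $\mathbb EM_T=O(m(1+\log k_T/\log\kappa))$ for every $T$ and every instance satisfying Assumption 1.*

*(b) For every $\kappa$-frugal booster, every $\gamma\in[m^{-1/2},1/4]$ and every $T$, some instance satisfying Assumption 1 forces*
$$\mathbb EM_T\ge\frac12\left\lfloor\frac m4\right\rfloor\left\lfloor\frac{\ln L_T}{\ln(23\kappa)}\right\rfloor.$$

*In particular, for $k\ge\kappa^2$, the minimax expected number of mistakes of $\kappa$-frugal boosters, over all instances and horizons with $k_T\le k$, is $\Theta(m\log k/\log\kappa)$. All implied constants are absolute.*

For the last claim, apply (b) with $\gamma=1/4$ and the largest $T$ such that $k_T\le k$. Then $L_T\ge k/17\ge23\kappa$.

Part (b) holds even if the booster is told $\gamma$, but it uses very long streams. When $\gamma$ is unknown, nearly the same number of warm-ups can be forced back to back.

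**Proposition 1.** *Let $J\ge1$ be an integer, let $R=16\kappa\ln(e+J)$, and suppose $m\ge4R^J$. For every $\kappa$-frugal booster, some instance satisfying Assumption 1 with $\gamma=R^{-J/2}/2$ forces $\mathbb EM_T\ge3T/16$ at $T=J\lfloor m/2\rfloor$. Here $k_T\le R^{J+1}$.*

*Proof.* Let $x_t=t$ and draw independent uniform labels. Split the first $T$ rounds into phases $1,\dots,J$ of length $\lfloor m/2\rfloor$, and put $\rho_j=R^{-j/2}$. A copy outputs a fair coin while it has received total weight at most $m/2-1$. Afterwards, during phase $j$, it outputs an independent sign of mean $\rho_jy_t$.

Let $I_j$ be the instance in which this correlation stays at $\rho_j$ from phase $j$ onward. The fair-coin rounds carry weight at most $m/2$, so $I_j$ satisfies Assumption 1 with advantage $\rho_j/2\ge m^{-1/2}$.

Run the booster on $I_J$. For $j\ge2$, the run before phase $j$ is the same as on $I_{j-1}$. By frugality on $I_{j-1}$, with probability at least $3/4$ the number of copies carried into phase $j$ is at most
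$$n=4\kappa\ln(e+J)/\rho_{j-1}^2=1/(4\rho_j^2).$$
No copies are carried into phase 1. Copies started during a phase output fair coins throughout that phase.

On this event, at most $n$ outputs in any round of phase $j$ depend on the label. The laws of the outputs under $y_t=1$ and $y_t=-1$ have Bhattacharyya coefficient at least $(1-\rho_j^2)^{n/2}$. Their total variation distance is therefore at most
$$\sqrt{1-(1-\rho_j^2)^n}\le\rho_j\sqrt n=1/2,$$
and the booster errs with conditional probability at least $1/4$. Summing over rounds and fixing the labels completes the proof. ∎

### 5.2. Larger Ensembles and the Leading Constant

Now let the parameters of the weak learner be fixed and known, and give the booster a more generous budget $N_t\le g(k_t)$. We assume that on $[1,\infty)$ the ratio $g(x)/x$ is at least 2, nondecreasing and unbounded. Write $g^{(j)}$ for the $j$-th iterate of $g$, and let
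$$g^*(x)=\min\{j\ge0:g^{(j)}(1)\ge x\}.$$
For example, $g(x)=2x^2$ gives $g^*(k_T)\sim\log_2\ln\ln T$. For $a>0$, the choice $g(x)=2xe^{ax}$ is a budget polynomial in $t$, and gives $g^*(k_T)\sim\log^*T$.

We can identify the leading constant because constant factors in the ensemble size do not affect the number of phases to first order.

**Lemma 5.** *Let $C\ge1$, and let $a_j\ge1$ increase to infinity.*

*(a) If $a_{j+1}\le Cg(a_j)$ for all large $j$, then $g^*(a_j)\le(1+o(1))j$.*

*(b) If $a_{j+1}\ge g(a_j)/C$ for all large $j$, then $g^*(a_j)\ge(1-o(1))j$.*

*Proof.* The function $g$ is strictly increasing, $g(cx)\ge cg(x)$ for $c\ge1$, and $g^*(g(x))=g^*(x)+1$. Fix $n$ and let $j$ be large. In case (a), induction and $g(x)/x\to\infty$ give
$$a_{j+n}\le g^{(n)}(C^na_j)\le g^{(n+1)}(a_j).$$
In case (b), they give
$$a_{j+n}\ge g^{(n)}(a_j/C^n)\ge g^{(n-1)}(a_j).$$
So $n$ steps raise $g^*$ by at most $n+1$ in the first case and by at least $n-1$ in the second. Since $n$ is arbitrary, both claims follow. ∎

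For the upper bound, fix $\eta$ and take $\gamma_0=\gamma$. An epoch that starts in round $s_j$ runs Algorithm 1 afresh with $N=\lfloor g(k_{s_j})\rfloor$. The next epoch starts in the first later round $t$ with $18k_t/\eta^2>N$. This respects the budget, and
$$k_{s_{j+1}}\ge\eta^2g(k_{s_j})/36.$$
By Lemma 5(b), at most $(1+o(1))g^*(k_T)$ epochs start by round $T$. Since $g(x)/x\to\infty$, Lemma 4 applies to all but finitely many epochs. Finally, $\eta$ may be taken as small as we wish.

For the lower bound, use an instance from Section 3 with
$$n_j=g(k_{t_j}),\qquad\ell_j=\lceil(j+1)^4\chi^{n_j}\rceil.$$
By Lemma 2, a block of phase $j$ is free of mistakes with probability at most $(j+1)^{-2}$. By the Borel–Cantelli lemma, almost surely all but finitely many blocks contain a mistake. By Fubini's theorem, this remains true for some fixed placement of the marks.

Now $L_{t_{j+1}}\le L_{t_j}+\ln(1+q\ell_j)$, and $\ln(j+1)=O(L_{t_j})$ because $j\le t_j$. Hence $k_{t_{j+1}}\le Cg(k_{t_j})$ for some $C$ independent of $j$. By Lemma 5(a), at least $(1-o(1))g^*(k_T)$ phases are complete by round $T$. Therefore
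$$\liminf_{T\to\infty}\frac{M_T}{g^*(k_T)}\ge q\quad\text{almost surely}.\tag{4}$$

Under Assumption 1, Lemma 1 permits any positive integer $q<(1-\gamma)m/2$ in Instance A, with $\rho=\gamma/(1-2q/m)<1$. Under Assumption 2, it permits $q=\lfloor S/(2\gamma)\rfloor$. If there is no such positive $q$, the lower bound below is trivial. We have proved the following.

**Theorem 2.** *Define $\mu_-$ and $\mu_+$ by*

| | $\mu_-$ | $\mu_+$ |
|---|---|---|
| Assumption 1 | $\lceil(1-\gamma)m/2\rceil-1$ | $(1-\gamma)m/2+\sqrt m/\gamma$ |
| Assumption 2 | $\lfloor S/(2\gamma)\rfloor$ | $S/(2\gamma)$ |

*For every $\epsilon>0$, some booster with $N_t\le g(k_t)$ satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb EM_T}{g^*(k_T)}\le\mu_++\epsilon$$
*on every instance obeying the assumption. Conversely, every booster with $N_t\le g(k_t)$ has such an instance on which, almost surely,*
$$\liminf_{T\to\infty}\frac{M_T}{g^*(k_T)}\ge\mu_-.$$

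Under Assumption 2, the two constants coincide when $S/(2\gamma)$ is an integer. Under Assumption 1, their ratio tends to 1 as $m\to\infty$ with $\gamma$ fixed. To first order, then, nothing is gained by keeping old learners, by training new ones in the background, or by any other way of passing from one ensemble to the next.

For $\gamma\le1/12$, inequality (4) also holds for Instance B with $q=\lfloor1/(125\gamma^2)\rfloor$. This is $\Omega(m)$ in the regime $m=\Theta(1/\gamma^2)$ of Chen et al., although the stream is linearly separable and contains only $q+1$ distinct points.

The obstruction remains even without a budget.

**Corollary 1.** *If $(1-\gamma)m>2$, then every booster almost surely makes infinitely many mistakes on some instance satisfying Assumption 1.*

*Proof.* Build Instance A phase by phase, with $q=1$ and $\rho=\gamma/(1-2/m)$. The law of $N_{t_j}$ depends only on the phases already built, so we can choose $n_j$ with $\Pr[N_{t_j}>n_j]\le2^{-j}$. Define $\ell_j$ as above. Phase $j$ is then free of mistakes with probability at most $2^{-j}+(j+1)^{-2}$. The Borel–Cantelli and Fubini arguments apply as before. ∎

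### 5.3. What the Lower Bounds Depend On

Two features of the model are essential: the weak learner may be randomized, and past examples are not replayed. If either is removed, the classical trick of updating only on mistakes (see Littlestone, 1988) gives a finite bound.

A deterministic copy trained only on its own mistakes has advantage at most zero on them, so it makes fewer than $m$. Thus any lower bound on ensemble size under Assumption 1 needs randomized learners.

With replay, let $P$ be the list of the booster's mistakes so far. In round $t$, train $\lceil2\gamma^{-2}\ln(2t^2/\delta)\rceil$ fresh copies on $P$ with unit weights, and predict the sign of their average. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every round that enters $P$ has expected margin below $\gamma$. Assumption 1, applied to the indicator of $P$, then forces $|P|<m$ forever. The price of growth is therefore a price of learning in one pass.

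Stating the assumptions in expectation is not what drives the lower bounds. In Instance A with the parameters of Assumption 2, the conditional means obey the required inequality on every run, even when each weight depends on earlier outputs. Hoeffding's lemma and Ville's inequality then give, with probability at least $1-\delta$ and at all times,
$$\sum_tw_ty_th_t(x_t)\ge\frac\gamma2|w|-S-\frac{\ln(1/\delta)}\gamma.$$
This is a high-probability guarantee of the kind assumed by Beygelzimer et al. (2015).

## 6. Conclusion

An online booster need not fix its number of weak learners in advance, but it pays one warm-up for each generation of learners. We determined this price up to absolute constants for ensembles of nearly the appropriate size, and essentially exactly for larger ones. In both cases a simple restarting scheme attains it. The difficulty that Chen, Lin and Lu identified is thus a provable difference between online and batch boosting. The leading constant for a budget of $\kappa k_t$ with fixed $\kappa$ remains open, and there keeping old learners may help.
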